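# Derivative-Free Descent for Complementarity Problems with Smooth Uniform P-Functions: Dimension-Free Linear Convergence and Its Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gu and Lu [The linear convergence of a derivative-free descent method for nonlinear complementarity problems, 2013] obtained a linear rate for a descent method that uses only values of the mapping $F$. They assume strong monotonicity, and the method can break down for uniform P-functions. In this paper we remove monotonicity and study the cost of doing so. Let $K$ be the condition number of a uniform P-function, that is, the ratio of its Lipschitz constant to its P-modulus. When $F$ and its Jacobian are Lipschitz continuous, we give a derivative-free descent method that converges globally and linearly, with a cost per iteration and a rate that do not involve the dimension. For linear complementarity problems in the maximum norm, it reduces the error by a factor $\varepsilon$ with $\exp(O(\sqrt K))\log(2/\varepsilon)$ exact evaluations of $F$. We prove that the order $\sqrt K$ in the exponent is optimal, in large dimension, among linear-span methods and among a class of regular methods that contains the usual descent and projection methods. The lower bound is not asserted for arbitrary algorithms. In the Euclidean norm we obtain the exponents $K^{2/3}$ from above and $K^{1/2}$ from below. The main tool is a dimension-free version of Kellogg's theorem on the eigenvalues of P-matrices.

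**Key words:** Nonlinear complementarity problem, uniform P-function, derivative-free descent method, linear convergence, lower bound.

**AMS subject classifications:** 90C33, 65K10, 15A18

## 1 Introduction

Given $F:\Re^n\to\Re^n$, the nonlinear complementarity problem (NCP) asks for a point $x$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0 .$$

It is called a linear complementarity problem (LCP) when $F$ is affine. A standard approach is to minimize a merit function; see [9]. We use the family of Hu, Huang and Chen [14],

$$\phi_{\theta p}(a,b)=\sqrt[p]{\theta(|a|^p+|b|^p)+(1-\theta)|a-b|^p}-(a+b),$$

and put

$$\Phi(x)=\big(\phi_{\theta p}(x_i,F_i(x))\big)_{i=1}^n,\qquad \Psi(x)=\tfrac12\|\Phi(x)\|^2. \tag{1.1}$$

Here and below, $\|\cdot\|$ is the $\ell_q$ norm for a fixed $q\in[2,\infty]$. For $q=2$, $\Psi$ is the merit function $\Psi_{\theta p}$ of [13, 14].

Descent methods that need no derivatives of $F$ were developed for monotone problems by Geiger and Kanzow [12] and Luo and Tseng [17], among others. Linear rates were proved by Mangasarian and Solodov [18], by Yamada, Yamashita and Fukushima [20], and, for $\Psi_{\theta p}$, by Gu and Lu [13]. All three results assume strong monotonicity. The merit functions themselves need much less. For example, the Fischer–Burmeister merit function has bounded level sets and no spurious stationary points whenever $F$ is a smooth uniform P-function [10], that is, whenever

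$$\max_i\,(x_i-y_i)(F_i(x)-F_i(y))\ge\kappa\|x-y\|_2^2\quad\text{for all }x,y\text{ and some }\kappa>0 .$$

This leaves a basic question: does derivative-free linear convergence extend to uniform P-functions, and at what rate? One can always rebuild the Jacobian from $n$ differences. The question therefore concerns methods whose number of evaluations does not grow with $n$. To state it we need a constant that, unlike $\kappa$, does not deteriorate with $n$ even for the identity map.

**Definition 1.1** *A continuous mapping $F$ has P-modulus $\mu>0$ if*

$$\|F(x)-F(y)+z\|\ge\mu\|x-y\|\quad\text{whenever } z_i(x_i-y_i)\ge0\text{ for all }i. \tag{1.2}$$

*For $K\ge1$, $\mathcal P(K)$ is the class of mappings, in all dimensions, that are $1$-Lipschitz and have P-modulus $1/K$. Matrices are identified with linear mappings.*

Condition (1.2) is a form of the uniform nonsingularity of Chua and Yi [3]. If $F$ is $L$-Lipschitz with P-modulus $\mu$, then $F/L$ defines the same NCP and belongs to $\mathcal P(L/\mu)$. Up to this scaling, the classes $\mathcal P(K)$ consist exactly of the Lipschitz uniform P-functions (Lemma 2.1). For a matrix of norm at most one, the least admissible $K$ is within a factor $3$ of the error bound constant of Chen and Xiang [2] (Lemma 2.2).

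Put $\alpha=1/(2-1/q)$, so that $\alpha=1/2$ in the maximum norm and $\alpha=2/3$ in the Euclidean norm. We prove the following.

1. **An eigenvalue bound (Theorem 3.1).** If a matrix has P-modulus $\mu$, then each eigenvalue $-t+\mathrm is$ with $t>0$ satisfies $|s|>\frac14\mu^\alpha t^{1-\alpha}$. For $q=\infty$ this is sharp up to a constant. Kellogg's classical theorem [16] excludes a wedge of half-angle $\pi/n$ around the negative axis, which disappears as $n\to\infty$.

2. **Linear convergence without monotonicity (Theorem 3.2).** For $F\in\mathcal P(K)$ with Lipschitz Jacobian, Algorithm 2.1 drives $\Psi$ to zero Q-linearly from any starting point. It reduces the error by a factor $\varepsilon$ with $\exp(O(K^\alpha))\log(2/\varepsilon)$ exact evaluations of $F$, times a factor that measures nonlinearity and is absent for the LCP. Strict complementarity is not needed.

3. **A lower bound (Theorem 4.1).** For large $K$, every span method and every regular method (Definition 4.1) needs $\exp(\Omega(\sqrt K))\log(1/(2\varepsilon))$ evaluations on some LCP in $\mathcal P(K)$ of sufficiently large dimension. The method of [13, 14], projection-type methods with bounded steps, and Algorithm 2.1 are all regular.

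Thus, in the maximum norm, the best dimension-free linear rate per evaluation that a regular method can guarantee for the LCP is

$$1-\exp\big(-\Theta(\sqrt K)\big).$$

In the Euclidean norm, steepest descent on $\Psi_{\theta p}$ needs only $O(K^2\log(2K/\varepsilon))$ steps on the same problems. It uses products with the transposed Jacobian. For the methods above, giving up those products therefore has an exponential cost, whereas under strong monotonicity the projection method already has polynomial complexity.

Several ingredients are classical. The outer iteration is a damped inexact Newton iteration on $\Phi$, in the spirit of [5, 8], with difference quotients as in [1]. The relation between polynomial iterations and potential theory is surveyed in [7]. Our hard matrices have the quotient form that arises from stochastic and discounted games [11, 15]. For general linear systems, Dereziński, Epperly and Meyer [6] showed that every transpose-free algorithm needs $\Omega(n)$ products, even for orthogonal matrices. Their random orthogonal instances are not P-matrices, and Theorem 3.2 shows that the P-property removes the dependence on $n$. We know of no earlier bound for derivative-free methods on $\mathcal P(K)$, upper or lower, of the kind proved here.

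Section 2 collects preliminary facts and states the algorithm. Section 3 proves the eigenvalue bound and the rate of convergence. Section 4 gives the lower bounds, and Section 5 discusses what remains open.

We write $F'(x)$ for the Jacobian, $\mathbf 1$ for the vector of ones, and $\mathrm i$ for the imaginary unit, and we set $1/\infty=0$. The letter $D$ always denotes a nonnegative diagonal matrix, and $\Lambda$ a diagonal matrix with entries in $[0,1]$. Matrix norms are induced norms. A real matrix has the same $\ell_q$ operator norm on $\Re^n$ and on $\mathbb C^n$.

## 2 Preliminaries

It suffices to check (1.2) for $z=D(x-y)$. Indeed, any admissible $z$ has the form $D(x+\epsilon z-y)$ for each $\epsilon>0$, and we may let $\epsilon\to0$. In particular, a matrix $M$ has P-modulus $\mu$ if and only if

$$\|(M+D)^{-1}\|\le1/\mu\quad\text{for all }D. \tag{2.1}$$

**Lemma 2.1** *A uniform P-function with constant $\kappa$ satisfies (1.2) with $\mu=\kappa$. Conversely, every $F\in\mathcal P(K)$ is a uniform P-function.*

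**Proof:** Let $u=x-y\ne0$ and $w=F(x)-F(y)$. If $u_iw_i\ge\kappa\|u\|_2^2$ and $z_iu_i\ge0$, then $|w_i+z_i|\ge\kappa\|u\|_2\ge\kappa\|u\|$. This proves the first assertion.

For the converse, suppose that $u_iw_i\le\epsilon^2\|u\|^2$ for all $i$, where $\epsilon>0$. Put $\epsilon'=\epsilon n^{1/q}$ and $J=\{i:|u_i|\le\epsilon\|u\|\}$. Obtain $x'$ from $x$ by replacing $x_i$ with $y_i$ for $i\in J$. Let $z_i=-w_i$ if $i\in J$ or $u_iw_i\le0$, and let $z_i=0$ otherwise.

Then $z_i(x_i'-y_i)\ge0$, and both $\|x'-x\|$ and $\|w+z\|$ are at most $\epsilon'\|u\|$. Applying (1.2) to $x',y,z$ gives $(1-\epsilon')/K\le2\epsilon'$, so $\epsilon'\ge1/(3K)$. Hence $\max_iu_iw_i\ge\|u\|^2/(9K^2n^{2/q})$. □

**Lemma 2.2** *(i) If a matrix $M$ has P-modulus $\mu$, then for all $\Lambda$ and $D$,*

$$\|(I-\Lambda+\Lambda M+D)^{-1}\|\le1+\|I-M\|/\mu .$$

*Conversely, $\|(M+D)^{-1}\|\le\max_\Lambda\|(I-\Lambda+\Lambda M)^{-1}\|$.*

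*(ii) If $F\in\mathcal P(K)$ and $x^*$ solves the NCP, then for all $x$,*

$$\tfrac12\|\min\{x,F(x)\}\|\le\|x-x^*\|\le3K\|\min\{x,F(x)\}\| .$$

**Proof:** (i) With $\Lambda'=(I+D)^{-1}\Lambda$ we have

$$I-\Lambda+\Lambda M+D=(I+D)(I-\Lambda'+\Lambda'M).$$

Taking $\Lambda=I$ gives the converse assertion. The identity also reduces the first assertion to $D=0$.

Let $r=(I-\Lambda+\Lambda M)u$. The vectors $u-r=\Lambda(u-Mu)$ and $z=r-Mu=(I-\Lambda)(u-Mu)$ have nonnegative componentwise products. By (1.2),

$$\mu\|u-r\|\le\|M(u-r)+z\|=\|(I-M)r\|,$$

which gives the bound.

(ii) Let $r=\min\{x,F(x)\}$. The left inequality follows from $|r_i|\le|x_i-x_i^*|+|F_i(x)-F_i(x^*)|$.

The vectors $x'=x-r$ and $y'=F(x)-r$ are nonnegative and complementary. Hence $z=F(x^*)-y'$ satisfies $z_i(x_i'-x_i^*)\ge0$. By (1.2), $\|x'-x^*\|\le K\|F(x')-y'\|\le2K\|r\|$, and the right inequality follows. □

From now on $p\ge2$ and $\theta\in(0,1]$ are fixed. We write $\phi=\phi_{\theta p}$ and $\psi=\frac12\phi^2$.

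**Lemma 2.3** *([13, Lemmas 3.1 and 3.3], [14, Theorem 2.1])*

*(i) $\frac12|\min\{a,b\}|\le|\phi(a,b)|\le4|\min\{a,b\}|$.*

*(ii) Away from the origin, $\phi$ is continuously differentiable, both partial derivatives lie in $[-2,0]$, and $\frac12\le-(\partial_a\phi+\partial_b\phi)\le4$.*

*(iii) $\nabla\psi$ is Lipschitz continuous on the Euclidean plane, with a constant $L_\psi$ depending only on $\theta$ and $p$.*

We have rounded the constants using $(2\theta)^{1/p}\le\sqrt2$. Part (ii) can also be read off directly, since $\phi(a,b)+a+b$ is a norm with values $1$, $1$ and $(2\theta)^{1/p}$ at $(1,0)$, $(0,1)$ and $(1,1)$.

At a point $x$, define diagonal matrices $\Sigma,D_a,D_b$ by

$$\Sigma_{ii}=-2(\partial_a\phi+\partial_b\phi),\qquad (D_a)_{ii}=-\frac{\partial_a\phi}{\Sigma_{ii}},\qquad (D_b)_{ii}=-\frac{\partial_b\phi}{\Sigma_{ii}}, \tag{2.2}$$

with the derivatives taken at $(x_i,F_i(x))$. If that point is the origin, set $\Sigma_{ii}=1$ and $(D_a)_{ii}=(D_b)_{ii}=\frac14$. In all cases $1\le\Sigma_{ii}\le8$, $D_a,D_b\ge0$, $D_a+D_b=\frac12I$, $\|\Sigma D_b\|\le2$, and

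$$\nabla\psi(x_i,F_i(x))=-\Phi_i(x)\,\Sigma_{ii}\,\big((D_a)_{ii},(D_b)_{ii}\big). \tag{2.3}$$

If $F\in\mathcal P(K)$ is differentiable, passing to the limit in (1.2) shows that $F'(x)\in\mathcal P(K)$. Lemma 2.2(i), with $\Lambda=2D_b$, then gives

$$H(x):=D_a+D_bF'(x)\in\mathcal P(6K). \tag{2.4}$$

The algorithm applies a fixed polynomial to $H(x)$ by means of difference quotients.

**Algorithm 2.1** *(A Derivative-Free Polynomial Descent Method).*

**Step 0** Choose $x^0\in\Re^n$ and a real polynomial $Q(z)=\sum_{j=0}^Na_jz^j$. Put $A=1+\sum_jj|a_j|$ and $k:=0$.

**Step 1** If $\Psi(x^k)=0$, stop. Otherwise form (2.2) at $x^k$ and put $v^0=\Sigma^{-1}\Phi(x^k)$.

**Step 2** For $\tau=1,\frac12,\frac14,\dots$, put $h=\tau/A$ and compute

$$v^{j+1}=D_av^j+D_b\,\frac{F(x^k+hv^j)-F(x^k)}{h}\quad(0\le j<N),\qquad d=\sum_{j=0}^Na_jv^j,$$

until

$$\Psi(x^k+\tau d)\le(1-\tau/4)\,\Psi(x^k). \tag{2.5}$$

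**Step 3** Put $x^{k+1}=x^k+\tau d$, increase $k$ by one, and return to Step 1.

Each trial value of $\tau$ costs $N+1$ evaluations of $F$.

## 3 The Rate of Convergence

We need one polynomial $Q$ that approximately inverts every matrix in $\mathcal P(6K)$.

Firstly, we locate the spectrum. By (2.1), the resolvent is bounded on the negative axis, and a Neumann series extends the bound to a strip of width about $\mu$. The P-property gives a much wider region.

**Theorem 3.1** *Let the real matrix $H$ have P-modulus $\mu$. If $\zeta=t+\mathrm is$ with $t>0$ and $|s|\le\frac14\mu^\alpha t^{1-\alpha}$, then $H+\zeta I$ is invertible and*

$$\|(H+\zeta I)^{-1}\|\le2/\mu .$$

**Proof:** Let $r\in[1,2]$ be the exponent conjugate to $q$, so that $1+1/r=1/\alpha$. By (2.1) and duality,

$$\|(H^T+D)x\|_r\ge\mu\|x\|_r\quad\text{for all }x\in\Re^n\text{ and all }D. \tag{3.1}$$

Let $v\in\mathbb C^n$ and $w=(H^T+\zeta I)v$. For $\omega\in[0,2\pi]$, write $e^{\mathrm i\omega}v=x+\mathrm iy$ with real vectors $x,y$ depending on $\omega$. Then

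$$H^Tx+tx-sy=\operatorname{Re}(e^{\mathrm i\omega}w).$$

Let $E_\omega=\{j:t|x_j|<|s||y_j|\}$. If $j\notin E_\omega$, then $tx_j-sy_j=d_jx_j$ for some $d_j\ge0$. If $j\in E_\omega$, put $d_j=t$. With $D=\operatorname{diag}(d_j)$ we obtain

$$(H^T+D)x=\operatorname{Re}(e^{\mathrm i\omega}w)+s\,y_{E_\omega},$$

where the subscript means that the entries outside $E_\omega$ are set to zero. By (3.1),

$$\mu\|\operatorname{Re}(e^{\mathrm i\omega}v)\|_r\le\|w\|_r+|s|\,\|v_{E_\omega}\|_r. \tag{3.2}$$

Take the $L^r$ norm of (3.2) with respect to the probability measure $d\omega/2\pi$. The left side becomes at least $(2/\pi)\mu\|v\|_r$, because $|\cos\omega|$ has mean $2/\pi$. An index $j$ with $v_j\ne0$ lies in $E_\omega$ with probability $(2/\pi)\arctan(|s|/t)\le|s|/t$. Therefore

$$\frac2\pi\,\mu\|v\|_r\le\|w\|_r+|s|\Big(\frac{|s|}t\Big)^{1/r}\|v\|_r .$$

Since $1/\alpha\ge3/2$, the assumption on $s$ gives

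$$|s|(|s|/t)^{1/r}=t(|s|/t)^{1/\alpha}\le4^{-1/\alpha}\mu\le\mu/8 .$$

As $2/\pi-1/8>1/2$, we have $\|w\|_r\ge\frac\mu2\|v\|_r$. Transposing completes the proof. □

Secondly, we construct the polynomial. The construction is a quantitative form of Runge's pole-shifting argument.

**Proposition 3.1** *There is an absolute constant $C$ with the following property. For each $K\ge1$ there is a real polynomial $Q_K$, depending only on $K$ and $q$ and of degree at most $\exp(CK^\alpha)$, such that*

$$\|I-HQ_K(H)\|\le\tfrac1{32}\quad\text{for every matrix }H\in\mathcal P(K).$$

**Proof:** Put $\mu=1/K$ and $\rho(t)=\frac18\mu^\alpha\max\{t,\mu\}^{1-\alpha}$. We claim that

$$\|(H+\zeta I)^{-1}\|\le2K\quad\text{if }t\ge0\text{ and }|\zeta-t|\le\rho(t). \tag{3.3}$$

For $t\le\mu$ this follows from (2.1) and a Neumann series. For $t\ge\mu$ we have $\operatorname{Re}\zeta\ge t/2$. Hence $|\operatorname{Im}\zeta|\le\frac14\mu^\alpha(\operatorname{Re}\zeta)^{1-\alpha}$, and Theorem 3.1 applies.

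Define

$$t_0=8,\qquad t_{j+1}=\max\{0,\ t_j-\rho(t_j)/5\},$$

and let $J$ be the first index with $t_J=0$. While $t_j\ge\mu$, concavity gives

$$t_j^\alpha-t_{j+1}^\alpha\ge\alpha t_j^{\alpha-1}\rho(t_j)/5\ge\mu^\alpha/80 .$$

Since $t_0^\alpha\le4$, there are at most $320K^\alpha$ such steps. At most $40$ further steps reach zero, so $J\le360K^\alpha$.

Consider the compact set

$$\Omega=\{z\in\mathbb C:\ |z|\le2,\ \ |z+t_j|\ge\rho(t_j)\text{ for }0\le j<J\}.$$

We construct real polynomials $R_j$ with

$$\deg R_j\le2^j,\qquad R_j(-t_j)=1,\qquad |R_j|\le\tfrac14\text{ on }\Omega .$$

Take $R_0(z)=-z/8$, and define

$$R_{j+1}(z)=\Big(R_j(z)+(t_j-t_{j+1})\frac{1-R_j(z)}{z+t_j}\Big)^2 .$$

This is a polynomial because $R_j(-t_j)=1$. It equals $1$ at $-t_{j+1}$. On $\Omega$ its modulus is at most $(\frac14+\frac15\cdot\frac54)^2=\frac14$. This completes the induction, and in particular $R_J(0)=1$.

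By (3.3) and $\|H\|\le1$, the spectrum of $H$ lies in the interior of $\Omega$, and $\|(zI-H)^{-1}\|\le2K$ on $\partial\Omega$. The boundary consists of finitely many circular arcs, of total length at most

$$2\pi\Big(2+\sum_{j<J}\rho(t_j)\Big)\le2\pi\big(2+40+\tfrac18\big).$$

Cauchy's formula now yields $\|R_J(H)^\ell\|\le86K\,4^{-\ell}$. Take $\ell=\lceil\log_4(2752K)\rceil$ and

$$Q_K(z)=\big(1-R_J(z)^\ell\big)/z .$$

Its degree is less than $\ell\,2^J\le\exp(CK^\alpha)$. □

Finally, we prove linear convergence.

**Theorem 3.2** *Let $p\ge2$ and $\theta\in(0,1]$. Let $F\in\mathcal P(K)$ be differentiable, with $\|F'(x)-F'(y)\|\le G\|x-y\|$ for all $x,y$. Run Algorithm 2.1 with $Q=Q_{6K}$ from any $x^0$, and put*

$$\chi=1+G\|\Phi(x^0)\|,\qquad \tau_*=\frac1{400(1+L_\psi)K^2\chi}.$$

*Then the algorithm is well defined, the NCP has a unique solution $x^*$, and*

$$\Psi(x^{k+1})\le\Big(1-\frac{\tau_*}8\Big)\Psi(x^k),\qquad \|x^k-x^*\|\le48K\Big(1-\frac{\tau_*}8\Big)^{k/2}\|x^0-x^*\| .$$

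*For $0<\varepsilon<1$, an iterate with $\|x^k-x^*\|\le\varepsilon\|x^0-x^*\|$ is reached after at most*

$$\exp(C_1K^\alpha)\;\chi\log(2\chi)\;\log(2/\varepsilon) \tag{3.4}$$

*evaluations of $F$, where $C_1$ depends only on $\theta$ and $p$.*

**Proof:** We show that every $\tau\le\tau_*$ passes the test (2.5). Write $x=x^k$, $\Phi=\Phi(x)$, $H=H(x)$ and $v=v^0$. Since $\Psi$ has not increased, $\|v\|\le\|\Phi\|$ and $G\|\Phi\|\le\chi$.

*The direction.* The matrices $D_a$ and $D_b$ have norm at most $\frac12$, and $F$ is $1$-Lipschitz. Hence $\|v^{j+1}\|\le\|v^j\|$. Taylor's formula gives $\|v^{j+1}-Hv^j\|\le\frac14Gh\|v\|^2$. As $\|H\|\le1$, it follows that $\|v^j-H^jv\|\le\frac14jGh\|v\|^2$. By the choice of $h$,

$$\|d-Q(H)v\|\le\tfrac14G\tau\|v\|^2\le\tfrac1{32}\|v\| .$$

Combining this with (2.4) and Proposition 3.1, we get $\|Hd-v\|\le\frac1{16}\|v\|$. Since $\|\Sigma\|\le8$ and $\|H^{-1}\|\le6K$,

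$$\|\Sigma Hd-\Phi\|\le\tfrac12\|\Phi\|,\qquad \|d\|\le7K\|\Phi\|. \tag{3.5}$$

*The decrease.* Let $w=F(x+\tau d)-F(x)$ and $g=w-\tau F'(x)d$. Then $\|w\|\le\tau\|d\|$ and $\|g\|\le\frac12G\tau^2\|d\|^2$. Put

$$f=\Sigma Hd-\Phi+\tau^{-1}\Sigma D_bg,$$

so that $\Sigma(\tau D_ad+D_bw)=\tau(\Phi+f)$. By (3.5),

$$\|f\|\le\big(\tfrac12+49K^2\chi\tau\big)\|\Phi\|\le0.7\,\|\Phi\| .$$

For each index $i$, Lemma 2.3(iii) and (2.3) give

$$\begin{aligned}
\Phi_i(x+\tau d)^2&\le\Phi_i^2-2\tau\Phi_i(\Phi_i+f_i)+L_\psi(\tau^2d_i^2+w_i^2)\\
&\le(1-\tau)\Phi_i^2+\tau f_i^2+L_\psi(\tau^2d_i^2+w_i^2).
\end{aligned}$$

All terms in the last line are nonnegative, and $q/2\ge1$. The triangle inequality in $\ell_{q/2}$ therefore yields

$$\begin{aligned}
\|\Phi(x+\tau d)\|^2&\le(1-\tau)\|\Phi\|^2+\tau\|f\|^2+2L_\psi\tau^2\|d\|^2\\
&\le\big(1-\tfrac\tau2+98L_\psi K^2\tau^2\big)\|\Phi\|^2\le\big(1-\tfrac\tau4\big)\|\Phi\|^2 .
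\end{aligned}$$

*Conclusion.* Step 2 ends after at most $2+\log_2(1/\tau_*)$ trials, with $\tau\ge\tau_*/2$. This proves the Q-linear estimate.

Every step satisfies $\|x^{k+1}-x^k\|\le(\sum_j|a_j|)\|\Phi(x^k)\|$. Hence the iterates converge to a zero $x^*$ of $\Phi$, which is the only solution by Lemma 2.2(ii). The same lemma and Lemma 2.3(i) give

$$\|x^k-x^*\|\le6K\|\Phi(x^k)\|,\qquad \|\Phi(x^0)\|\le8\|x^0-x^*\|,$$

and the R-linear estimate follows. Thus $\lceil(16/\tau_*)\log(48K/\varepsilon)\rceil$ iterations suffice. Multiplying by the number of trials and by $N+1$ gives (3.4). □

**Remark 3.1** The value of $K$ need not be known. At the trial $\tau=2^{-t}$, use the polynomial $Q_{6K_t}$ with $K_t=(t+1)^{1/\alpha}$. The proof shows that the trial succeeds once $K_t\ge K$ and $2^{-t}\le\tau_*$. Trial $t$ costs $\exp(O(t+1))$ evaluations, so (3.4) becomes $\exp(O(K^\alpha))\chi^{O(1)}\log(2/\varepsilon)$.

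## 4 Lower Bounds

In this section $F(x)=M(x-\mathbf 1)$ with $M\in\mathcal P(K)$, so the solution is $\mathbf 1$. We denote by $z^0,z^1,\dots$ all the points at which a method evaluates $F$, including trial points. The output after $k$ evaluations counts as $z^k$.

**Definition 4.1** *(i) A method is a span method if, on these problems,*

$$z^k\in z^0+\operatorname{span}\{F(z^0),\dots,F(z^{k-1})\}\quad\text{for all }k.$$

*(ii) A method is regular if there are integers $r_k$ independent of $n$ and, for each $n$, matrices $B_{k1},\dots,B_{kr_k}$ of norm at most one and independent of $M$ and $z^0$, such that for every such $F$ and every $k$,*

$$z^k=z^0+\sum_{j<k}\sum_{l=1}^{r_k}c_{kjl}B_{kl}F(z^j)+o(\|z^0-\mathbf 1\|)\quad\text{as }z^0\to\mathbf 1, \tag{4.1}$$

*with $|c_{kjl}|\le r_k$. The scalars $c_{kjl}$ may depend on $M$ and $z^0$ in any way.*

GMRES and Anderson acceleration, applied to $F(x)=0$, are span methods. Regular methods may use unlimited memory, any rule for choosing bounded steps, and any uniformly bounded preconditioners or coordinate blocks fixed in advance.

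Projection, extragradient and momentum methods with bounded parameters are regular, because the projection is inactive near $\mathbf 1$. As $(a,b)\to(1,0)$,

$$\phi(a,b)=-(2-\theta)b+o(|b|),\qquad \partial_a\phi\to0,\qquad \partial_b\phi\to-(2-\theta). \tag{4.2}$$

Hence the direction used in [13, 14] is $-(2-\theta)^2F(x)+o(\|x-\mathbf 1\|)$, and that method is regular.

Algorithm 2.1 is also regular. By (4.2), $D_a\to0$, $D_b\to\frac12I$ and $v^0=-\frac12F(x)+o(\|x-\mathbf 1\|)$. Moreover, $1/h\le2^kA$ during the first $k$ evaluations.

Firstly, we construct P-matrices with eigenvalues close to the negative axis. For $m\ge4$, define the signed cyclic shift $Z$ on $\Re^m$ by

$$Z(u_1,\dots,u_m)=(-u_m,u_1,\dots,u_{m-1}).$$

Since $Z^m=-I$, we have $(I-Z)^{-1}=\frac12\sum_{j=0}^{m-1}Z^j$. Put

$$M_0=\big((1+m^{-2})I-Z^T\big)(I-Z)^{-1}=-Z^T+m^{-2}(I-Z)^{-1}.$$

**Lemma 4.1** *For every $q$, the matrix $M_0$ has norm at most $9/8$ and P-modulus $1/(2m^2)$. The vector $v=(e^{-\mathrm i\pi j/m})_{j=1}^m$ is an eigenvector, with eigenvalue $-a+\mathrm i\delta$, where $\frac12<a<1$ and $0<\delta\le3.5/m$.*

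**Proof:** The norm is at most $1+1/(2m)$.

Let $x=(I-Z)u\ne0$. After a change of sign we may assume that $u_j=\|u\|_\infty$ for some $j$. Then $x_j\ge0$ and

$$(M_0x)_j=(1+m^{-2})u_j-(Z^Tu)_j\ge m^{-2}\|u\|_\infty\ge\frac{\|x\|_\infty}{2m^2}.$$

Hence $\|(M_0+D)^{-1}\|_\infty\le2m^2$ for all $D$. The same argument with $Z^T$ in place of $Z$ applies to $M_0^T$, and gives the same bound in the $\ell_1$ norm. The Riesz–Thorin theorem gives it for every $q$.

With $\omega=\pi/m$ we have $Zv=e^{\mathrm i\omega}v$. Since $(1-e^{\mathrm i\omega})^{-1}=\frac12+\frac{\mathrm i}2\cot\frac\omega2$,

$$a=\cos\omega-\frac1{2m^2},\qquad \delta=\sin\omega+\frac{\cot(\omega/2)}{2m^2}\le\frac{\pi+1/\pi}m .$$

The stated bounds follow. □

Here $\delta\le5\sqrt\mu$ with $\mu=1/(2m^2)$. Thus Theorem 3.1 is sharp, up to a constant, for $q=\infty$.

**Remark 4.1** The method of [13, 14] breaks down on $F(x)=M_0(x-\mathbf 1)$. Start at $x=\mathbf 1+\epsilon\operatorname{Re}v$, and put $\lambda=-a+\mathrm i\delta$ and $c=(2-\theta)^2$. By (4.2), along any of its trial directions $d$,

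$$\frac{d}{d\tau}\Psi_{\theta p}(x+\tau d)=c^2\big(a+\tau c|\lambda|^2\big)\|F(x)\|_2^2+o(\epsilon^2),$$

uniformly in the trial and in $\tau\in[0,1]$. For small $\epsilon>0$ this is positive, so no step is accepted.

Secondly, we show that polynomials can hardly separate the origin from the spectra of the shifts $M_0+(a+s)I$, $|s|\le\frac12$. Put

$$\varrho_m=\exp\big(-12e^{-m/7}\big),$$

and let $\Pi_k$ be the set of real polynomials $R$ of degree at most $k$ with $R(0)=1$.

**Lemma 4.2** *Every $R\in\Pi_k$ satisfies $\max_{|s|\le1/2}|R(s+\mathrm i\delta)|\ge\varrho_m^k$.*

**Proof:** Divide $R$ by this maximum and call the result $\tilde R$. Since it is real, $|\tilde R|\le1$ on both horizontal sides of the rectangle $|\operatorname{Re}z|\le\frac12$, $|\operatorname{Im}z|\le\delta$.

We use Bernstein's lemma [19, Theorem 5.5.7] in the following form: a polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|w|+1)^k$ at every $w\in\mathbb C$. With $w=2(z-\mathrm i\delta)$ and $\delta<1$, this gives $\log|\tilde R|\le3k$ on the rectangle.

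Let $\beta=\pi/(3\delta)$. The harmonic function

$$6k\,\frac{\cosh(\beta\operatorname{Re}z)\cos(\beta\operatorname{Im}z)}{\cosh(\beta/2)}$$

is nonnegative on the horizontal sides and at least $3k$ on the vertical sides. It therefore dominates the subharmonic function $\log|\tilde R|$ in the rectangle. At the origin,

$$\log|\tilde R(0)|\le12k\,e^{-\pi/(6\delta)}\le12k\,e^{-m/7}.$$

Since $R(0)=1$, the assertion follows. □

**Proposition 4.1** *For $m\ge4$ and $k\ge1$ there are a matrix $M_1$ of order $n_1\le(k+1)m$ and a vector $\xi\ne0$ with the following properties. The matrix has P-modulus $1/(2m^2)$, both $\|M_1\|$ and $\|M_1-I\|$ are at most $3$, and*

$$\|R(M_1)\xi\|\ge2^{-1/2}\varrho_m^k\|\xi\|\quad\text{for all }R\in\Pi_k. \tag{4.3}$$

**Proof:** The convex function $R\mapsto\max_{|s|\le1/2}|R(s+\mathrm i\delta)|^2$ attains its minimum on the $k$-dimensional affine space $\Pi_k$, at some $R_*$. Zero is a convex combination of the gradients of the functions that are active at $R_*$.

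By Carathéodory's theorem, at most $k+1$ active points $s_\nu$ are needed, with positive weights $\pi_\nu$ summing to one. Then $R_*$ also minimizes the corresponding weighted sum. Lemma 4.2 gives

$$\sum_\nu\pi_\nu|R(s_\nu+\mathrm i\delta)|^2\ge\varrho_m^{2k}\quad\text{for all }R\in\Pi_k. \tag{4.4}$$

Put

$$M_1=\bigoplus_\nu\big(M_0+(a+s_\nu)I\big),\qquad \xi=\bigoplus_\nu\pi_\nu^{1/q}\operatorname{Re}v .$$

Since $0\le a+s_\nu\le\frac32$, the bounds on the modulus and the norms follow from Lemma 4.1 and (2.1).

Block $\nu$ of $R(M_1)\xi$ is $\pi_\nu^{1/q}\operatorname{Re}(R(s_\nu+\mathrm i\delta)v)$. Because $\sum_jv_j^2=0$ and $q\ge2$, we have $\|\operatorname{Re}(\zeta v)\|\ge2^{-1/2}m^{1/q}|\zeta|$ for all $\zeta\in\mathbb C$. Also $\|\xi\|\le m^{1/q}$. Now (4.3) follows from (4.4), since a weighted $q$-mean is at least the weighted quadratic mean. □

Finally, we pass from polynomials to methods.

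**Theorem 4.1** *Let $q\in[2,\infty]$, $K\ge1216$, $k\ge1$, and $\varrho=\exp(-12e^{-\sqrt K/80})$. For every span method and every regular method, there are $M\in\mathcal P(K)$ and $z^0\ne\mathbf 1$ such that, on the LCP with $F(x)=M(x-\mathbf 1)$,*

$$\|z^j-\mathbf 1\|\ge\tfrac12\varrho^k\|z^0-\mathbf 1\|\qquad(0\le j\le k). \tag{4.5}$$

*Moreover:*

*(a) For span methods the order $n$ of $M$ is at most $(k+1)\sqrt K$.*

*(b) For regular methods $n$ is bounded in terms of $K,k,r_1,\dots,r_k$.*

*(c) If all the matrices in (4.1) equal $I$ and the scalars depend on neither $M$ nor $z^0$, then (4.5) holds for $j=k$ on a problem with $n\le\sqrt K$.*

**Proof:** Let $m=\lfloor\sqrt{K/76}\rfloor$. Then $m\ge4$ and $m/7\ge\sqrt K/80$, so $\varrho_m\ge\varrho$. Take $M_1$ and $\xi$ from Proposition 4.1.

**Case (a).** Let $M=M_1/4\in\mathcal P(8m^2)\subset\mathcal P(K)$ and $z^0=\mathbf 1+\xi$. By induction, $z^j-\mathbf 1=R(M_1)\xi$ for some $R\in\Pi_j$. Now apply (4.3).

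**Case (b).** We spread $M_1$ over many coordinates, so that the fixed matrices of the method act on it like scalars.

*The matrix.* Let $n=n_1\ell$, with $\ell$ to be chosen. Partition $\{1,\dots,n\}$ into sets $I_1,\dots,I_{n_1}$ of size $\ell$, and choose signs $\sigma_i$. Define the $n\times n_1$ matrix $U$ by $U_{i\nu}=\sigma_i$ for $i\in I_\nu$ and $U_{i\nu}=0$ otherwise. Put $V=U^T/\ell$. Then

$$VU=I,\qquad \|Uu\|=\ell^{1/q}\|u\|,\qquad \|V\|=\ell^{-1/q}.$$

For a matrix $X$ of order $n_1$, write $\mathcal M(X)=I+U(X-I)V$. We take $M=\mathcal M(M_1)/4$, so that $\|M\|\le1$.

To bound the modulus, fix $D$ and put $\Lambda=(I+D)^{-1}$ and $Y=\Lambda U(M_1-I)$. Then

$$\mathcal M(M_1)+D=(I+D)(I+YV),\qquad (I+YV)^{-1}=I-Y(I+VY)^{-1}V .$$

The matrix $\bar\Lambda=V\Lambda U$ is diagonal with entries in $[0,1]$, and $I+VY=I-\bar\Lambda+\bar\Lambda M_1$. By Lemma 2.2(i), this matrix is invertible and $\|(I+VY)^{-1}\|\le1+6m^2$. Consequently

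$$\|(\mathcal M(M_1)+D)^{-1}\|\le1+3(1+6m^2)\le19m^2 .$$

Thus $M\in\mathcal P(76m^2)\subset\mathcal P(K)$ for every partition and all signs.

*The choice of partition and signs.* Let $\mathcal W$ be the set of all products of at most $k$ of the matrices $B_{jl}$, $j\le k$, including the empty product. Its cardinality is bounded independently of $n$. Each $W\in\mathcal W$ has norm at most one. Since $q\ge2$, its rows have Euclidean norm at most one, so $\sum_{i,i'}W_{ii'}^2\le n$.

Choose the partition and the signs independently and uniformly at random, and consider

$$(VWU)_{\nu\nu'}=\frac1\ell\sum_{i\in I_\nu,\ i'\in I_{\nu'}}\sigma_i\sigma_{i'}W_{ii'}.$$

The terms with $i\ne i'$ contribute a random variable with mean zero and variance at most $2n/\ell^2=2n_1/\ell$. The terms with $i=i'$ occur only when $\nu=\nu'$. They form a sample mean, with expectation $\operatorname{tr}(W)/n$ and variance at most $1/\ell$.

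By Chebyshev's inequality and a union bound, for each $\eta>0$ and all sufficiently large $\ell$ there is a choice with

$$\Big\|VWU-\frac{\operatorname{tr}W}nI\Big\|\le\eta\quad\text{for all }W\in\mathcal W. \tag{4.6}$$

The required size of $\ell$ depends only on $\eta$, $n_1$ and the bound on $|\mathcal W|$.

*The iterates.* Start at $z^0=\mathbf 1+\epsilon U\xi$, and let $c_{jj'l}$ be the scalars produced by the run. Keeping these scalars fixed, define for any $X$

$$u^0(X)=U\xi,\qquad u^j(X)=U\xi+\frac14\sum_{j'<j}\sum_lc_{jj'l}B_{jl}\,\mathcal M(X)\,u^{j'}(X).$$

The scalars are bounded, so (4.1) gives

$$z^j-\mathbf 1=\epsilon\,u^j(M_1)+o(\epsilon)\qquad(0\le j\le k). \tag{4.7}$$

Multiplying out the recursion expresses $Vu^j(X)$ as a linear combination of vectors

$$(VW_0U)(X-I)(VW_1U)\cdots(X-I)(VW_sU)\,\xi,\qquad s\le j,\quad W_0,\dots,W_s\in\mathcal W .$$

The coefficients do not depend on $X$, and the sum of their absolute values is bounded in terms of $k,r_1,\dots,r_k$.

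Replace each factor $VWU$ by $\operatorname{tr}(W)/n$. By (4.6), we obtain a real polynomial $R_j$ of degree at most $j$ with

$$\|Vu^j(X)-R_j(X)\xi\|\le C'\eta\|\xi\|\quad\text{whenever }\|X-I\|\le3, \tag{4.8}$$

where $C'$ depends only on $k,r_1,\dots,r_k$.

Since $\mathcal M(0)U=0$, we have $u^j(0)=U\xi$. Hence (4.8) with $X=0$ gives $|R_j(0)-1|\le C'\eta$. Apply (4.3) to $R_j+1-R_j(0)\in\Pi_k$, and then (4.8) with $X=M_1$. This yields

$$\|Vu^j(M_1)\|\ge\big(2^{-1/2}\varrho^k-2C'\eta\big)\|\xi\| .$$

Choose $\eta=\varrho^k/(20C')$, and then choose $\ell$ and $U$ as in (4.6). For all admissible scalars,

$$\|u^j(M_1)\|\ge\ell^{1/q}\|Vu^j(M_1)\|\ge0.6\,\varrho^k\|U\xi\| .$$

By (4.7), inequality (4.5) holds for all sufficiently small $\epsilon>0$.

**Case (c).** In dimension $m$ there is a single $R\in\Pi_k$ such that

$$z^k-\mathbf 1=R(4M)(z^0-\mathbf 1)+o(\|z^0-\mathbf 1\|)$$

for every $M\in\mathcal P(K)$. By Lemma 4.2, choose $|s|\le\frac12$ with $|R(s+\mathrm i\delta)|\ge\varrho^k$. Take $M=(M_0+(a+s)I)/4$ and $z^0=\mathbf 1+\epsilon\operatorname{Re}v$ with $\epsilon$ small. The estimate for $\|\operatorname{Re}(\zeta v)\|$ in the proof of Proposition 4.1 gives the result. □

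**Corollary 4.1** *Let $K\ge1216$ and $0<\varepsilon\le\frac14$. Let $T(K,\varepsilon)$ be the least number of evaluations with which some regular method reduces the error by the factor $\varepsilon$ for every LCP in $\mathcal P(K)$, in every dimension and from every starting point. Then, for an absolute constant $C_2$,*

$$\tfrac1{24}\exp\big(\sqrt K/80\big)\log\frac1\varepsilon\ \le\ T(K,\varepsilon)\ \le\ \exp(C_2K^\alpha)\log\frac1\varepsilon .$$

*In particular, $T(K,\varepsilon)=\exp(\Theta(\sqrt K))\log(1/\varepsilon)$ in the maximum norm. The lower bound also holds for span methods.*

**Proof:** If $k$ evaluations suffice, then (4.5) forces $\frac12\varrho^k\le\varepsilon$. Since $\log(1/(2\varepsilon))\ge\frac12\log(1/\varepsilon)$, this gives the lower bound. The upper bound is Theorem 3.2 with $G=0$, $\theta=1$ and $p=2$. □

For comparison, we record the standard estimate for steepest descent, which uses one product with the transposed Jacobian per step.

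**Proposition 4.2** *Let $q=2$ and let $F\in\mathcal P(K)$ be affine. Then $x^+=x-\nabla\Psi(x)/(2L_\psi)$ satisfies*

$$\Psi(x^+)\le\Big(1-\frac1{72L_\psi K^2}\Big)\Psi(x).$$

**Proof:** By (2.3), $\nabla\Psi=-H^T\Sigma\Phi$. Hence (2.4) gives $\|\nabla\Psi\|^2\ge\|\Phi\|^2/(36K^2)=\Psi/(18K^2)$. The gradient of $\Psi$ is $2L_\psi$-Lipschitz, so the step decreases $\Psi$ by at least $\|\nabla\Psi\|^2/(4L_\psi)$. □

## 5 Some Final Remarks

Monotonicity is not needed for dimension-free linear convergence of derivative-free descent. The uniform P-property suffices, together with Lipschitz continuity of $F$ and $F'$. For span methods and regular methods, however, the worst-case cost rises from a polynomial in the condition number to an exponential in a power of it, and for regular methods in the maximum norm that power is exactly $\frac12$. Algorithm 2.1 is designed to attain this worst-case order. Its constants are large and its analysis assumes exact arithmetic, so we make no claim about its practical efficiency.

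Two questions remain open. First, for $q<\infty$ the exponents in Corollary 4.1 do not match. In the Euclidean norm the true power of $K$ lies between $\frac12$ and $\frac23$. It would equal $\frac12$ if Theorem 3.1 held there with $\alpha=\frac12$, up to constants.

Second, Theorem 4.1 does not cover methods that use the observed values to learn a matrix preconditioner. This is a real restriction: a block diagonal matrix with known blocks of order $m$ can be recovered from $m$ differences [4]. The rotation argument that gives unrestricted lower bounds for linear systems [6] does not preserve the P-property. We do not know whether, in the Euclidean norm, an unrestricted algorithm can solve every LCP in $\mathcal P(K)$ with a number of evaluations polynomial in $K$ and $\log(1/\varepsilon)$ and independent of $n$.

## References

[1] P.N. Brown, Y. Saad, Hybrid Krylov methods for nonlinear systems of equations, SIAM J. Sci. Statist. Comput. 11 (1990): 450–481.

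[2] X. Chen, S. Xiang, Computation of error bounds for P-matrix linear complementarity problems, Math. Program. 106 (2006): 513–525.

[3] C.B. Chua, P. Yi, A continuation method for nonlinear complementarity problems over symmetric cones, SIAM J. Optim. 20 (2010): 2560–2583.

[4] A.R. Curtis, M.J.D. Powell, J.K. Reid, On the estimation of sparse Jacobian matrices, J. Inst. Math. Appl. 13 (1974): 117–119.

[5] T. De Luca, F. Facchinei, C. Kanzow, A semismooth equation approach to the solution of nonlinear complementarity problems, Math. Program. 75 (1996): 407–439.

[6] M. Dereziński, E.N. Epperly, R.A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842, 2026.

[7] T.A. Driscoll, K.-C. Toh, L.N. Trefethen, From potential theory to matrix iterations in six steps, SIAM Rev. 40 (1998): 547–578.

[8] F. Facchinei, C. Kanzow, A nonsmooth inexact Newton method for the solution of large-scale nonlinear complementarity problems, Math. Program. 76 (1997): 493–512.

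[9] F. Facchinei, J.S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, New York, 2003.

[10] F. Facchinei, J. Soares, A new merit function for nonlinear complementarity problems and a related algorithm, SIAM J. Optim. 7 (1997): 225–247.

[11] B. Gärtner, L. Rüst, Simple stochastic games and P-matrix generalized linear complementarity problems, in: Fundamentals of Computation Theory, Lecture Notes in Comput. Sci. 3623, Springer, 2005, 209–220.

[12] C. Geiger, C. Kanzow, On the resolution of monotone complementarity problems, Comput. Optim. Appl. 5 (1996): 155–173.

[13] W.-Z. Gu, L.-Y. Lu, The linear convergence of a derivative-free descent method for nonlinear complementarity problems, manuscript dated October 9, 2013.

[14] S.L. Hu, Z.H. Huang, J.-S. Chen, Properties of a family of generalized NCP-functions and a derivative free algorithm for complementarity problems, J. Comput. Appl. Math. 230 (2009): 69–82.

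[15] M. Jurdziński, R. Savani, A simple P-matrix linear complementarity problem for discounted games, in: Logic and Theory of Algorithms, Lecture Notes in Comput. Sci. 5028, Springer, 2008, 283–293.

[16] R.B. Kellogg, On complex eigenvalues of M and P matrices, Numer. Math. 19 (1972): 170–175.

[17] Z.Q. Luo, P. Tseng, A new class of merit functions for the nonlinear complementarity problem, in: Complementarity and Variational Problems: State of the Art, SIAM, Philadelphia, 1997, 204–225.

[18] O.L. Mangasarian, M.V. Solodov, A linearly convergent derivative-free descent method for strongly monotone complementarity problems, Comput. Optim. Appl. 14 (1999): 5–16.

[19] T. Ransford, Potential Theory in the Complex Plane, Cambridge University Press, Cambridge, 1995.

[20] K. Yamada, N. Yamashita, M. Fukushima, A new derivative-free descent method for the nonlinear complementarity problem, in: Nonlinear Optimization and Related Topics, Kluwer, Dordrecht, 2000, 463–489.
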